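# Pion Dominance of Two-Point Functions Implies the Leading-Order Effective Theory of the Quenched Dirac Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the staggered Dirac operator in infinite volume, at a fixed number of colors, in any ergodic gauge ensemble whose links fluctuate continuously. We make three assumptions, each involving at most two quark propagators at zero chemical potential: the local condensate has a positive chiral limit, the averaged pion propagator has the Gell-Mann–Oakes–Renner pole and decay, and the linear response to any weak source is a slowly varying multiple of the condensate. From these assumptions, which we do not prove, we derive that the generating function of single-quark-loop correlators converges at low energy to the stationary value of the chiral Lagrangian. At small chemical potential $\mu$ it follows that the spectral density, defined with a pion source that is removed after the low-energy limit, is uniform in the strip $|\mathrm{Re}\,z|<2\mu^2F^2/\Sigma$. Without the source, we show that the limiting density vanishes outside this strip.

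## 1. Introduction

An effective theory makes two different claims. One is a list of the light particles, which can be read off from two-point functions. The other is that their interactions are fixed by symmetry, so that a few constants determine all higher correlation functions [1]. In QCD the light particles are the pions, and the constants are the condensate $\Sigma$ and the decay constant $F$.

Applications to the Dirac spectrum [2] depend on the second claim. A clear example is quenched QCD at chemical potential $\mu$, where the eigenvalues are complex and the relevant Goldstone modes contain a conjugate quark [3]. Toublan and Verbaarschot [4], using a Lagrangian like that of two-color QCD [5], predicted that the eigenvalues fill a strip with constant density. The edge of the strip is suggested by the pion mass alone. The density inside depends on pion vertices of all orders.

The usual justification of the chiral Lagrangian assumes pion pole dominance and regular vertices for *all* Green functions [6]. Bernard and Golterman [7] extended this argument to partially quenched QCD, which is not unitary, under similar assumptions. Microscopic derivations rely on a large parameter. The field theory of the random flux model [8] is controlled by the number of colors. The rigorous tree approximations for products of resolvents [9, 10] concern band matrices whose width grows with the volume. At fixed disorder a diffusion law has recently been announced for the Anderson model [11], but this is a statement about two propagators. We know of no derivation of the nonlinear theory for the quenched Dirac operator at a fixed number of colors.

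In this paper we prove that, at leading order, the first claim implies the second. Our assumptions involve at most two propagators, at equal mass and $\mu=0$. They include chiral symmetry breaking itself, so all our results are conditional. Nothing is assumed about higher correlators, and we do not expand in the coupling or in the number of colors.

The proof has three steps.

1. We change a single link and find that the local condensate must lie on the Goldstone manifold. Comparing locally modified configurations is a familiar device for disordered systems [11, 12].
2. This constraint is a first-order differential equation in the quark masses. We follow its characteristics, as is done in random matrix theory [13].
3. The characteristics lead to large masses, where a derivative expansion in the spirit of [14] produces the kinetic term.

Sections 2–6 treat $\mu=0$. Section 7 treats nonzero chemical potential.

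## 2. The Lattice Dirac Operator

A gauge field $\omega$ assigns a matrix $\omega_{x,\nu}\in U(N)$ to each link of $\mathbb Z^d$. The nonzero entries of the staggered Dirac operator are

$$D_{x,x+\hat\nu}=-D_{x+\hat\nu,x}^\dagger=\tfrac12(-1)^{x_1+\dots+x_{\nu-1}}\omega_{x,\nu}.$$

Put $\epsilon_x=(-1)^{x_1+\dots+x_d}$ and $P_\pm=(1\pm\epsilon)/2$, and let $X$ be the position operator. For $m>0$ the propagator $G(m)=(D+m)^{-1}$ satisfies

$$G^\dagger=\epsilon G\epsilon,\qquad G+G^\dagger=2mG^\dagger G. \tag{1}$$

In particular $G_{xx}=m(G^\dagger G)_{xx}$ is positive. We require the following of the gauge ensemble.

**(E)** The law of $\omega$ is invariant and ergodic under $(2\mathbb Z)^d$. The conditional law of one link, given all the others, almost surely has no atoms.

This holds, for example, in every ergodic Gibbs state of the $SU(3)$ Wilson action at any finite coupling.

We write $\langle\cdot\rangle$ for the average over $\omega$ and over $x\in\{0,1\}^d$, and $|\cdot|$ for the Hilbert–Schmidt norm of a finite matrix. An operator is *covariant* if $A_{x+v,y+v}(\omega)=A_{xy}(\omega^v)$ for $v\in(2\mathbb Z)^d$, where $\omega^v$ is the translated field. Bounded covariant operators form a finite von Neumann algebra with trace

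$$\tau(A)=\langle\operatorname{tr}A_{xx}\rangle .$$

We use cyclicity, and Hölder's inequality for the norms $\|A\|_q=(\tau (A^\dagger A)^{q/2})^{1/q}$. Note that $\|A\|_2^2=\langle\sum_y|A_{xy}|^2\rangle$.

### 2.1 Assumptions on one and two propagators

**(A1) Condensate.** As $m\to0$, $G_{xx}(m)$ converges in $L^1$ to an almost surely positive definite matrix $\sigma_x$, and $G_{xy}(m)$ stays bounded in probability for $|x-y|=1$. We put $\Sigma=\langle\operatorname{tr}\sigma_x\rangle$.

**(A2) Pion pole.** There are $F,c,C>0$ such that, for every $q\in\mathbb R^d$,

$$\lim_{m\to0}m\Big\langle\sum_ye^{i\sqrt m\,q\cdot(y-x)}|G_{xy}(m)|^2\Big\rangle=\frac{2\Sigma^2}{F^2q^2+2\Sigma}, \tag{2}$$

and

$$m\Big\langle\sum_ye^{c\sqrt m|y-x|}|G_{xy}(m)|^2\Big\rangle\le C\qquad(0<m\le1). \tag{3}$$

A *source* is a uniformly bounded family of random operators $A=A_m$ such that $A_{xy}=0$ for $|x-y|>1$ and, for some fixed $q$,

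$$A_{x+v,y+v}(\omega)=e^{i\sqrt m\,q\cdot v}A_{xy}(\omega^v),\qquad v\in(2\mathbb Z)^d.$$

Its entries may depend on the whole gauge field.

**(A3) No other light mode.** For every source put $R=m\,G(m)AG(m)$ and $\theta_x=\operatorname{tr}R_{xx}/\operatorname{tr}G_{xx}$. Then, in probability as $m\to0$,

$$R_{xy}\to0\quad(|x-y|=1),\qquad R_{xx}-\theta_x\sigma_x\to0,\qquad\theta_{x+v}-\theta_x\to0 .$$

The last limit is required whenever $v=v_m$ satisfies $\epsilon_v=1$ and $\sqrt m\,v\to0$.

Thus, to first order, a weak source only multiplies the condensate on each sublattice by a slowly varying factor. This is our formulation of the mass gap assumed in [4]. We expect (A1)–(A3) to describe the broken phase for $d\ge3$ at fixed lattice spacing. Throughout, $\kappa=F^2/2\Sigma$.

## 3. The Generating Function at $\mu=0$

Let $\eta\to0$ be the scale of the quark masses, so that momenta are of order $\sqrt\eta$. Take $k$ valence flavors and real diagonal $k\times k$ matrices $p_1,\dots,p_d$. A constant flavor matrix $B$ will always act as the plane-wave field

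$$B_x=e^{i\sqrt\eta\,p\cdot x}Be^{-i\sqrt\eta\,p\cdot x}.$$

Derivatives refer to $r=\sqrt\eta\,x$, so $\partial_\nu B=i[p_\nu,B]$. Repeated indices $\nu$ are summed.

Flavor matrices $a,b$ are *admissible* if their Hermitian parts are positive definite. With the mass matrix $M=aP_++bP_-$, define

$$\mathcal G=(D+\eta M)^{-1},\qquad W_\eta(a,b)=\frac1\eta\,\tau\big[\log(D+\eta M)-\log(D+\eta)\big].$$

The trace now includes flavor, and the logarithm is the principal one. As $k$ and $p$ vary, the Taylor coefficients of $W_\eta$ give every single quark loop with scalar and pseudoscalar insertions at momenta of order $\sqrt\eta$.

The leading-order effective action and its equation of motion are

$$S(U)=\frac\Sigma2\operatorname{tr}(aU+bU^{-1})-\frac{F^2}4\operatorname{tr}\partial_\nu U\,\partial_\nu U^{-1},$$

$$Ua-bU^{-1}=2\kappa\,\partial_\nu(\partial_\nu U\,U^{-1}). \tag{4}$$

At $a=b=U=1$ the linearization of (4) is $\xi\mapsto2\xi+2\kappa[p_\nu,[p_\nu,\xi]]$, which is invertible. Hence (4) has a unique holomorphic solution $U(a,b)$ near this point.

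**Theorem 1.** *Assume (E) and (A1)–(A3). For every $k$ and $p$, the solution $U(a,b)$ extends holomorphically to all admissible $a,b$. As $\eta\to0$,*

$$W_\eta(a,b)\to S(U)-k\Sigma,\qquad \mathcal G_{xx}\to\sigma_x\otimes U^{\epsilon_x}\quad\text{in }L^1\text{ for each fixed }x,$$

*locally uniformly in $a,b$.*

For example, linearizing (4) around unequal diagonal masses gives poles at squared meson masses $(m_i+m_j)\Sigma/F^2$. The higher orders give all tree amplitudes of the chiral Lagrangian.

### 3.1 Conventions for the proof

All objects depend on $\eta$, and "bounded" means uniformly in $\eta$ and $\omega$. We write $f\approx f'$ if $\langle|f-f'|\rangle\to0$. Covariance now includes conjugation by $e^{i\sqrt\eta\,p\cdot v}$, so both $D$ and $M$ are covariant. We put

$$G=G(\eta),\qquad G_t=G(t\eta),\qquad n_x=\operatorname{tr}_cG_{xx},$$

where $\operatorname{tr}_c$ is the color trace.

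A *field* is a bounded covariant function $Z_x$ with values in flavor matrices. It is *slow* if $Z_{x+v}\approx Z_x$ whenever $\sqrt\eta\,v\to0$. It is *smooth* if it is the restriction of a random covariant function of $r\in\mathbb R^d$ each of whose derivatives is bounded.

Mollification approximates a slow field, arbitrarily well in mean, by smooth fields. Consequently, if $Z'$ is slow and $\langle\operatorname{tr}ZZ'\rangle\to0$ for all smooth $Z$, then $Z'\approx0$.

For any field $Z$, let $Z^\pm_x=Z_x$ if $\epsilon_x=\pm1$, and $Z^\pm_x=Z_{x+\hat1}$ otherwise.

By cyclicity, $P_+D^2$ and $P_-D^2$ have equal moments, so $\tau(P_+G)=\tau(P_-G)$. For a slow field $Z$ it follows that

$$\big\langle n_x1_{\epsilon_x=\pm1}\operatorname{tr}Z_x\big\rangle\approx\tfrac\Sigma2\langle\operatorname{tr}Z_x\rangle. \tag{5}$$

Indeed, we may average $Z$ over a large fixed box, transfer this average to $n_x1_{\epsilon_x=\pm1}$, and apply (A1) and the ergodic theorem.

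From (1) and (A1) we have $\|G(m)\|_2^2\le C/m$. The resolvent identity gives $\mathcal G=TG=GT'$ with $T,T'$ bounded, locally uniformly in $a,b$. The same holds for derivatives of $\mathcal G$ with respect to $a,b$.

## 4. The Goldstone Manifold

Consider an operator $R=\eta GTG$, with $T$ bounded and covariant but not necessarily local. Examples are $\mathcal G-G$ and $\eta\mathcal GT\mathcal G$. By (1) and the Schwarz inequality,

$$|R_{xy}|\le C\|T\|\sqrt{n_xn_y}. \tag{6}$$

The right side is uniformly integrable, so convergence in probability of these entries implies convergence in mean. We call the bounded function $r_x=\operatorname{tr}_cR_{xx}/n_x$ *the field of $R$*. We first extend (A3) to all such $R$ by duality.

**Lemma 1.** *We have $R_{xy}\approx0$ for $|x-y|=1$ and $R_{xx}\approx\sigma_x\otimes r_x$. The fields $r^\pm$ are slow.*

*Proof.* Let $A$ be a bounded covariant operator with $A_{xy}=0$ for $|x-y|>1$. Call it *null* if $\langle\operatorname{tr}A_{xx}(\sigma_x\otimes Z_x)\rangle\to0$ whenever $Z^\pm$ are slow. Then $A^\dagger$ is null too. We claim that $\tau(AR)\to0$ for null $A$.

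Put $\hat G=(G+\epsilon G\epsilon)/2=\eta G^\dagger G$. Applying (A3) to the flavor entries of $A$, $\epsilon A$, $A\epsilon$ and $\epsilon A\epsilon$ gives $\eta\,\tau(A^\dagger\hat GA\hat G)\to0$.

Let $\Pi$ be the spectral projection of $iD$ on $[-K\eta,K\eta]$. Since $\Pi\le(1+K^2)\eta\hat G$, we obtain $\|\Pi A\Pi\|_2^2=o(\eta)$. Also

$$\|G(1-\Pi)\|_2^2\le2\|G_K\|_2^2\le C/K\eta.$$

Therefore

$$\eta\|GAG\|_1\le\|G\|_2\|\Pi A\Pi\|_2+C\eta\|G\|_2\|G(1-\Pi)\|_2\le o(1)+CK^{-1/2}.$$

As $K$ is arbitrary and $|\tau(AR)|\le\|T\|\,\eta\|GAG\|_1$, the claim follows.

We apply it to three null operators, with the convention $0/0=0$.

(i) Take $A_{yx}=R_{xy}^\dagger/|R_{xy}|$ for neighbors, with zero diagonal. This gives $R_{xy}\approx0$.

(ii) Let $B_x$ be the adjoint of $R_{xx}-G_{xx}\otimes r_x$ divided by its norm. Take the diagonal operator $A_{xx}=B_x-\operatorname{tr}_c(B_xG_{xx})/n_x$. It is null because $\operatorname{tr}_c(A_{xx}G_{xx})=0$, and

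$$\tau(AR)=\langle|R_{xx}-G_{xx}\otimes r_x|\rangle.$$

(iii) Let $\epsilon_v=1$ and $\sqrt\eta\,v\to0$. Put $c_x=\min(n_x,n_{x+v})(r_x-r_{x+v})^\dagger$ and take the diagonal operator $A_{xx}=(c_x-c_{x-v})/n_x$. Summation by parts shows that it is null and that

$$\tau(AR)=\langle\min(n_x,n_{x+v})|r_x-r_{x+v}|^2\rangle.$$

Since $\sigma_x>0$, we conclude that $r_{x+v}\approx r_x$. ∎

Together with (5), this gives for every slow $Z$

$$\tau(ZP_\pm R)\approx\tfrac\Sigma2\langle\operatorname{tr}Zr^\pm\rangle. \tag{7}$$

Now define the local order parameter $g_x=\operatorname{tr}_c\mathcal G_{xx}/n_x$. Lemma 1, applied to $\mathcal G-G$, shows that $g^\pm$ are slow and that

$$\mathcal G_{xx}\approx\sigma_x\otimes g_x,\qquad\mathcal G_{xy}\approx G_{xy}\otimes1\quad(|x-y|=1). \tag{8}$$

Formula (7) also holds for $\mathcal G$ and $g$. The field $g$ is holomorphic and locally bounded in $a,b$. By Cauchy's formula, the asymptotic identities below may therefore be expanded in the masses.

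So far $g^+$ and $g^-$ are unrelated. The nonlinear constraint comes from the fluctuation of one link.

**Lemma 2.** *For all admissible $a,b$ we have $g^+g^-\approx1$.*

*Proof.* Let $x=0$ and $y=\hat1$. Keep all other links fixed and draw the link $(x,y)$ three times independently from its conditional law. Each resulting configuration has the original distribution, so (8) holds for each.

For $i\ne j$ put $V=D^j_{xy}-D^i_{xy}$, which is almost surely nonzero by (E). The resolvent identity reads

$$\mathcal G^i_{xy}-\mathcal G^j_{xy}=\mathcal G^i_{xx}V\mathcal G^j_{yy}-\mathcal G^i_{xy}V^\dagger\mathcal G^j_{xy}.$$

Subtract the same identity for $G$. By (8) and (A1),

$$\sigma^i_xV\sigma^j_y\otimes(g^i_xg^j_y-1)\to0$$

in probability. The color factor is nonzero and independent of $\eta$. Hence $g^i_xg^j_y\approx1$ for $i\neq j$. These are bounded square matrices, so also $g^j_yg^i_x\approx1$. Therefore

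$$g^1_xg^1_y\approx g^1_x\,(g^2_yg^3_x)\,g^1_y=(g^1_xg^2_y)(g^3_xg^1_y)\approx1 .$$

Slowness extends this to the other sites of the unit cell. ∎

## 5. Dependence on the Quark Mass

The constraint first shows that the pion pole, assumed only on average, is present on a single configuration. Let $Y_t$ be the kernel of $(t-\kappa\Delta)^{-1}$ on $\mathbb R^d$.

**Lemma 3.** *For $t>0$ the random measure*

$$\nu_x=\frac\eta{n_x}\sum_y|(G_t)_{xy}|^2\,\delta_{\sqrt\eta(y-x)}$$

*converges weakly in probability to $Y_t(r)\,dr$. In particular, for smooth $Z$, the field of $\eta G_t\epsilon ZG_t$ is $\approx\epsilon\,Y_t*Z$.*

*Proof.* Take $k=2$, $p=\operatorname{diag}(q,0)$, $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $M=t+\lambda\epsilon B$. By (1),

$$g_x=g^{(0)}_x-\lambda\epsilon_x\theta_x+\lambda^2g_x^{(2)}+\cdots,\qquad\theta_x=\frac\eta{n_x}\sum_y|(G_t)_{xy}|^2B_y .$$

Here $g^{(0)}\approx1$ and $\theta$ is Hermitian. At first order, Lemma 2 gives $\theta^+\approx\theta^-$, so $\theta$ is slow. At second order it gives $g^{(2)+}+g^{(2)-}\approx\theta^2$.

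The function $\phi(t)=\eta\,\tau(\epsilon BG_t\epsilon BG_t)$ is holomorphic and locally bounded for $\operatorname{Re}t>0$. By (2) it tends to $2\Sigma h$ for $t>0$, where $h=(t+\kappa q^2)^{-1}$. By Vitali's theorem its derivative converges too. On the other hand, (7) gives

$$\phi(t)\approx\Sigma\langle\operatorname{tr}B\theta\rangle,\qquad-\tfrac12\phi'(t)=\eta^2\tau(G_t\epsilon BG_t\epsilon BG_t)\approx\tfrac\Sigma2\langle\operatorname{tr}\theta^2\rangle .$$

Thus $\langle\operatorname{tr}B\theta\rangle\to2h$ and $\langle\operatorname{tr}\theta^2\rangle\to2h^2$. It follows that $\langle|\theta-hB|^2\rangle\to0$.

This is convergence in probability of the Fourier transform of $\nu_x$ at every $q$, and it implies weak convergence in probability. Weak convergence is uniform over bounded Lipschitz test functions, so it applies to random smooth $Z$. ∎

The second consequence is that adding mass in the direction of the condensate does not move the condensate.

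**Lemma 4.** *The field of $\eta\,\mathcal G(g^-P_++g^+P_-)\mathcal G$ is $\approx0$.*

*Proof.* Let $Z$ be smooth, let $P$ be $P_+$ or $P_-$, and let $\xi$ be the field of $\eta\mathcal GZP\mathcal G$. By cyclicity and (7),

$$\tau\big(ZP\,\eta\mathcal G(g^-P_++g^+P_-)\mathcal G\big)\approx\tfrac\Sigma2\langle\operatorname{tr}(\xi^+g^-+g^+\xi^-)\rangle .$$

By Lemma 1 it is enough to show that, at a fixed site $x$,

$$\Psi(Z)=\xi^+_xg^-_x+g^+_x\xi^-_x\to0$$

in probability. This expression is linear in $Z$ and makes sense for any bounded function $Z$, covariant or not.

Apply Lemma 2 with $2k$ flavors, momenta $\operatorname{diag}(p+q,p)$ and mass matrix

$$\begin{pmatrix}M&\lambda BP\\0&M\end{pmatrix},$$

where $\lambda$ is small and nonzero. The upper right block of the constraint says that $\Psi(e^{iq\cdot r}B)\to0$. Hence $\Psi(Z)\to0$ for every deterministic matrix-valued trigonometric polynomial $Z$.

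Next, $[X_\nu,\mathcal G]=-\mathcal G[X_\nu,D]\mathcal G=T[X_\nu,G]T'$. By (3),

$$\eta\Big\langle\sum_y\eta|x-y|^2|\mathcal G_{yx}|^2\Big\rangle\le C.$$

With (6) and the Schwarz inequality this gives

$$|\Psi(Z)|\le C\sup_{|r|\le L}|Z(r)|+\vartheta_L\sup_r|Z(r)|,$$

where $\vartheta_L\to0$ in probability as $L\to\infty$, uniformly for small $\eta$.

Finally, cut off a random smooth $Z$ outside a ball containing $|r|\le L$, periodize it, and take a Fejér mean. This approximates $Z$ on $|r|\le L$ to any prescribed accuracy without increasing its supremum. The approximation has a fixed finite set of frequencies and bounded random coefficients, so the previous two paragraphs give $\Psi(Z)\to0$. ∎

## 6. The Effective Low-Energy Theory

Lemma 4 suggests following the lines

$$a_s=a+sU^{-1},\qquad b_s=b+sU,\qquad s\ge0,$$

along which (4) is unchanged. We denote the corresponding objects by $M_s$, $\mathcal G_s$ and $g_s$.

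### 6.1 The kinetic term

**Lemma 5.** *Let $a,b$ be admissible, let $U$ be any matrix with $\|U-1\|\le1/4$, and let $Z$ be smooth. For large $s$,*

$$\limsup_{\eta\to0}\Big|\big\langle\operatorname{tr}Z\big[g_s^+a_s-b_sg_s^--2\kappa\,\partial_\nu(\partial_\nu U\,U^{-1})\big]\big\rangle\Big|\le Cs^{-1/2},$$

*with $C$ uniform in $U$ and in bounded $a,b$.*

*Proof.* For $m>0$ define

$$Q=(D+m)P_-G(m)=P_+-m\epsilon G(m),\qquad Q^\perp=1-Q,\qquad J=2Q-1.$$

By (1), $Q$ is an orthogonal projection, so $J^2=1$.

*Commutator bounds.* For $m\le1$, (3) gives

$$\Big\langle\sum_y|x-y|^{2l}|J_{xy}|^2\Big\rangle\le Cm^{1-l}\qquad(l=1,2). \tag{9}$$

The derivation $\delta=i[X_\nu,\cdot\,]$ satisfies $\tau\circ\delta=0$. Hence

$$\|\delta J\|_4^4=-\tau\big(J\,\delta((\delta J)^3)\big)\le3\|\delta^2J\|_2\|\delta J\|_4^2,$$

and $\|\delta J\|_4\le Cm^{-1/4}$. For smooth $Z$, and for a plane wave $f$ with momentum of order $\sqrt\eta$, we obtain

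$$\|[Z,J]\|_2\le C\sqrt\eta,\qquad\|[f,J]\|_4\le C\sqrt\eta\,m^{-1/4}. \tag{10}$$

The second bound follows by integrating $\delta J$ along the momentum. It applies to the entries of $U^{\pm1}$.

*Reduction to three propagators.* Set $m=s\eta$ and

$$\Lambda=sa_s^{-1}P_++P_-,\qquad h=sa_s^{-1}P_++s^{-1}b_sP_- .$$

Then $\|h-U\|\le C/s$, and

$$\Lambda(D+\eta M_s)P_+=(D+m)P_+,\qquad\Lambda(D+\eta M_s)P_-=h(D+m)P_- .$$

Consider the idempotent

$$\mathcal Q=\Lambda(D+\eta M_s)P_-\mathcal G_s\Lambda^{-1}=P_+-\eta\Lambda\epsilon M_s\mathcal G_s\Lambda^{-1}.$$

Its kernel is $\operatorname{Ran}Q^\perp$ and its range is $h\operatorname{Ran}Q$. Therefore

$$\mathcal Q=Q+Q^\perp hQ\,(QhQ)^{-1},$$

where the inverse is taken on $\operatorname{Ran}Q$ and is bounded for large $s$.

The even and odd diagonal blocks of $\mathcal Q$ are those of $1-\eta\mathcal G_sa_s$ and $\eta b_s\mathcal G_s$, respectively. Also $\tau(Z\epsilon G_s)\to0$ by (5). Thus (7) gives

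$$\tfrac\Sigma2\langle\operatorname{tr}Z(g_s^+a_s-b_sg_s^-)\rangle\approx-\eta^{-1}\tau\big(QZQ^\perp hQ(QhQ)^{-1}\big). \tag{11}$$

Since $h-U$ commutes with $P_+$, we have $\|Q^\perp(h-U)Q\|_2\le C\sqrt m/s$. Moreover,

$$(QhQ)^{-1}-QU^{-1}Q=\big[QU^{-1}Q^\perp UQ-QU^{-1}Q(h-U)Q\big](QhQ)^{-1}.$$

By (10) and Hölder's inequality, we may therefore replace $Q^\perp hQ$ by $Q^\perp UQ$ and $(QhQ)^{-1}$ by $QU^{-1}Q$ in (11), at a cost $O(s^{-1/2})$. As $QZQ^\perp UQ=-Q[Q,Z][Q,U]$, the right side of (11) becomes

$$\frac1{2\eta}\tau\big(U^{-1}[Q,Z][Q,U]\big)+\frac1{8\eta}\tau\big(U^{-1}J[J,Z][J,U]\big)+O(s^{-1/2}). \tag{12}$$

*The first term of (12).* It contains only the pion propagator, and equals

$$-\frac{s^2\eta}2\Big\langle\sum_y|(G_s)_{xy}|^2\operatorname{tr}U_x^{-1}(Z_y-Z_x)(U_y-U_x)\Big\rangle .$$

Apply Lemma 3 and (5), and then Taylor's formula, using

$$s^2\!\int r_\mu r_\nu Y_s\,dr=2\kappa\delta_{\mu\nu},\qquad s^2\!\int|r|^3Y_s\,dr=Cs^{-1/2}.$$

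Up to $O(s^{-1/2})+o(1)$, the result is

$$-\kappa\Sigma\langle\operatorname{tr}\partial_\nu Z\,\partial_\nu U\,U^{-1}\rangle\approx\kappa\Sigma\langle\operatorname{tr}Z\,\partial_\nu(\partial_\nu U\,U^{-1})\rangle,$$

where we integrated by parts using stationarity. This is the required kinetic term.

*The second term of (12).* We must show that it is $O(s^{-1/2})$. Written out in flavor indices, the trace is a finite sum of terms

$$\varphi_{123}=\tau\big(f^1J[J,f^2][J,f^3]\big)=\tau(f^1Jf^2Jf^3J)-\tau(f^1f^2f^3J).$$

Here $f^1,f^3$ are scalar plane waves and $f^2$ is an entry of $Z$. Their phases under translation multiply to one, so cyclicity and Hölder's inequality apply in either ordering. All kernel sums below converge absolutely, because $J$ decays exponentially at fixed $m$.

First consider

$$\Big\langle\sum_{y,w}\operatorname{tr}(J_{xy}J_{yw}J_{wx})\,(f^1_x-f^1_y)(f^2_y-f^2_w)(f^3_w-f^3_y)\Big\rangle .$$

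Since $J^2=1$, every monomial in which one of $x,y,w$ is absent contributes $\pm\tau(f^1f^2f^3J)$. The sum therefore equals $\varphi_{123}+\varphi_{132}$. The first difference belongs to $J_{xy}$ and the other two to $J_{yw}$. Thus (9) gives

$$|\varphi_{123}+\varphi_{132}|\le C\eta^{3/2}m^{-1/2}.$$

The antisymmetric part $\psi=\varphi_{123}-\varphi_{132}$ would give a term of Wess–Zumino type. We estimate it by varying $m$, as in the proof that a Chern number is homotopy invariant [15].

Put $A=\frac12(\partial_mJ)J$, so that $\partial_mJ=[A,J]$ and $\|A\|\le C/m$. With $f=(f^1,f^2,f^3)$,

$$\partial_m\psi=\Big\langle\sum_{v,y,w}\operatorname{tr}(A_{vx}J_{xy}J_{yw}J_{wv})\det(f_v-f_x,f_y,f_w)\Big\rangle .$$

The determinant equals

$$-\det(f_x-f_y,\,f_y-f_w,\,f_w-f_v)-\det(f_x,f_y,f_v)+\det(f_x,f_w,f_v).$$

The last two terms contribute nothing. In the first of them the sum over $w$ forces $y=v$, and in the second the sum over $y$ forces $x=w$.

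Hence $\partial_m\psi$ is a signed sum of the six terms $\tau(A[f^i,J][f^j,J][f^l,J])$ with $\{i,j,l\}=\{1,2,3\}$. For $m\le1$, (10) gives

$$|\partial_m\psi|\le C\eta^{3/2}m^{-3/2}.$$

The same bound holds for $m\ge1$, where $\|[f^i,J]\|\le C\sqrt\eta/m$. As $m\to\infty$ we have $J\to-\epsilon$ and $\psi\to0$. Integration gives $|\psi|\le C\eta^{3/2}m^{-1/2}$.

At $m=s\eta$ both parts of $\varphi_{123}$ are therefore $O(\eta s^{-1/2})$. ∎

### 6.2 Proof of Theorem 1

Let $a=1+\lambda a'$ and $b=1+\lambda b'$, with $a',b'$ arbitrary and $\lambda$ in a small disk. Let $U$ solve (4). We show by induction on $n$ that the coefficient of $\lambda^n$ in $g_s^\pm-U^{\pm1}$ is $\approx0$ for every $s\ge0$. For $n=0$ this is (A1).

Assume the claim below order $n$, and put $t=1+s$. Let $\chi_s$ be the coefficient of $\lambda^n$ in

$$\tfrac12\big[(g_s^+-U)-(g_s^--U^{-1})\big].$$

It is slow. By Lemma 2, the coefficient of $\lambda^n$ in $g_s^\pm-U^{\pm1}$ is $\approx\pm\chi_s$.

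By Lemma 4, the operator $\partial_s\mathcal G_s=-\eta\mathcal G_s(U^{-1}P_++UP_-)\mathcal G_s$ has asymptotically the same field as

$$\eta\,\mathcal G_s\big[(g_s^--U^{-1})P_++(g_s^+-U)P_-\big]\mathcal G_s. \tag{13}$$

Expand (13) in $\lambda$. A term whose middle factor is a field $Z\approx0$ is negligible, because the mean norm of its diagonal entries is at most

$$C\eta\|GZ\|_2\|G\|_2\le C\langle n_x|Z_x|^2\rangle^{1/2}\to0.$$

At order $n$ only $-\eta G_t\epsilon\chi_sG_t$ remains. Test this against $\epsilon Z'$ with $Z'$ smooth. Cyclicity, (7) and Lemma 3 give

$$\langle\operatorname{tr}Z'\partial_s\chi_s\rangle\approx-\langle\operatorname{tr}(Y_t*Z')\chi_s\rangle .$$

For a fixed smooth $Z$ choose $Z'=Z_t=(t-\kappa\Delta)Z$. Then $\partial_s\langle\operatorname{tr}Z_t\chi_s\rangle\to0$, boundedly on compact intervals. So $\langle\operatorname{tr}Z_t\chi_s\rangle$ is asymptotically independent of $s$.

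Its value is fixed at large $s$. By (4), the bracket in Lemma 5 equals

$$(g_s^+-U)a_s-b_s(g_s^--U^{-1}),$$

whose coefficient of $\lambda^n$ is $\approx2t\chi_s$. Cauchy's formula and Lemma 5, applied to $Z$ and to $\Delta Z$, give

$$\limsup_{\eta\to0}|\langle\operatorname{tr}Z_t\chi_s\rangle|\le C_ns^{-1/2}.$$

The left side is independent of $s$, so it vanishes. Every smooth field has the form $Z_t$, since $Y_t*$ preserves smoothness. Hence $\chi_s\approx0$, which completes the induction.

Now take $s=0$. For fixed $x$, the functions $(a,b)\mapsto g_x$ are holomorphic and locally bounded, with values in $L^1$, on the convex set of admissible masses. Their Taylor coefficients at $(1,1)$ converge to those of $U^{\epsilon_x}$. By Vitali's theorem they converge on the whole set.

By analytic continuation, the limits on even and odd sites are nonrandom, inverse to each other, and satisfy (4). With (8) this proves the statement about $\mathcal G_{xx}$. Finally, by (7) and the stationarity of $S$,

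$$dW_\eta=\tau(\mathcal G\,dM)\to\tfrac\Sigma2\operatorname{tr}(U\,da+U^{-1}db)=dS(U).$$

Since $W_\eta(1,1)=0$, integration finishes the proof. ∎

## 7. Dirac Spectra at $\mu\ne0$

The Dirac operator at chemical potential $\zeta$ is $D(\zeta)=e^{\zeta X_d}De^{-\zeta X_d}$. For operators we write $|A|=(A^\dagger A)^{1/2}$.

We use two published facts. First, $\tau\log|A|$ is subharmonic along holomorphic families of bounded operators [16]. Second, it is additive on products of operators affiliated with a finite von Neumann algebra for which $\tau\log^+|A|<\infty$ [17]. The latter class contains all operators with $\|A\|_2<\infty$.

For real $\mu\ne0$, complex $z$ and a pion source $j\ge0$, put

$$\Phi_\eta(z,j)=\Sigma+\frac1\eta\Big[\tfrac12\tau\log\big(|D(\sqrt\eta\mu)+\eta z|^2+\eta^2j^2\big)-\tau\log|D+\eta|\Big],$$

and let $\rho_{\eta,j}=\frac1{2\pi}\Delta_z\Phi_\eta$. At $j=0$ this is the rescaled infinite-volume eigenvalue density, in the sense of the Brown measure.

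**Theorem 2.** *Assume (E) and (A1)–(A3).*

*(a) Locally uniformly in $z\in\mathbb C$ and $j>0$,*

$$\Phi_\eta(z,j)\to\Phi(z,j)=\max_{\alpha}\big[\Sigma(\operatorname{Re}z\,\cos\alpha+j\sin\alpha)+\mu^2F^2\sin^2\alpha\big].$$

*(b) In the sense of distributions,*

$$\lim_{j\downarrow0}\lim_{\eta\to0}\rho_{\eta,j}=\frac{\Sigma^2}{4\pi\mu^2F^2}\;1\Big\{|\operatorname{Re}z|<\frac{2\mu^2F^2}\Sigma\Big\}.$$

*(c) The unregularized measure $\rho_{\eta,0}$ of any compact set outside the closed strip tends to zero.*

Theorem 1 covers imaginary chemical potentials. At real $\mu$ the propagator need not be bounded, so the continuation requires an argument.

*Proof of (a).* By (A1), $\eta^{-1}\tau[\log(D+K\eta)-\log(D+\eta)]\to(K-1)\Sigma$. The statement is therefore invariant under

$$(\eta,\mu,z,j)\mapsto(K\eta,\ \mu/\sqrt K,\ z/K,\ j/K),$$

and we may assume that $|\mu|$ is as small as we wish.

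*Step 1: the propagator below threshold.* For $|\zeta|<\zeta_0\le c/2$ define the kernel

$$R(\zeta)_{xy}=\eta\,G_{xy}\,e^{\sqrt\eta\,\zeta(x_d-y_d)}.$$

By (3) it is holomorphic in the norm $\|\cdot\|_2$, with $\|R(\zeta)\|_2^2\le C\eta$. It equals $\eta A(\zeta)^{-1}$, where $A(\zeta)=D(\sqrt\eta\zeta)+\eta$. Moreover $R(\zeta)^\dagger=\epsilon R(-\bar\zeta)\epsilon$, and $\tau R(\zeta)$ is independent of $\zeta$. For imaginary $\zeta$ we have $\|R(\zeta)\|\le1$.

The identity $\tau([X_d,D]D^n)=\tau([X_d,D^{n+1}])/(n+1)=0$ and analytic continuation give

$$\tau\big([X_d,D](D+m)^{-1}\big)=0\qquad(\operatorname{Re}m\ne0). \tag{14}$$

For real $\zeta,\zeta'$ put $B=(A(\zeta')-A(\zeta))A(\zeta)^{-1}$. Conjugation by $e^{\sqrt\eta\zeta X_d}$ does not change diagonal entries, so (14) gives, at fixed $\eta$,

$$\tau\log|A(\zeta')|-\tau\log|A(\zeta)|=\tau\log|1+B|\le\operatorname{Re}\tau B+\tfrac12\|B\|_2^2=O(|\zeta'-\zeta|^2).$$

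This also holds with $\zeta$ and $\zeta'$ exchanged, so $\tau\log|A(\zeta)|$ is constant.

Put $w=z-1$ and $\varrho=|w|^2+j^2$. Factoring out $A(\mu)$, we find

$$\Phi_\eta=\Sigma+\frac1{2\eta}\tau\log\big(1+H(R(\mu))\big),\qquad H(R)=wR+\bar wR^\dagger+\varrho R^\dagger R. \tag{15}$$

*Step 2: continuation of the loops.* For $\Gamma_i\in\{1,\epsilon\}$ and imaginary $\zeta_i$, consider

$$\eta^{-1}\tau\big(\Gamma_1R(\zeta_1)\cdots\Gamma_nR(\zeta_n)\big).$$

Up to sign, this is the coefficient of $\lambda^n$ in $W_\eta$ for the following data: $n$ flavors, $p_d=i\operatorname{diag}(\zeta_i)$, all other $p_\nu=0$, and $M-1$ a cyclic flavor shift with entries $\lambda\Gamma_i$. By Theorem 1 it has a limit $L(\zeta_1,\dots,\zeta_n)$.

For complex $p_d$, with $\|p_d\|$, $\|a-1\|$ and $\|b-1\|$ small, equation (4) is solved by a contraction in operator norm whose constants do not depend on the number of flavors. Decreasing $\zeta_0$ if necessary, $L$ therefore extends holomorphically to $|\zeta_i|<\zeta_0$, with $|L|\le C^n$.

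For imaginary $\zeta_1,\zeta_2$ put $R_1=R(\zeta_1)$ and $R_2=\epsilon R(\zeta_2)\epsilon$. For small $w,j$, a Schur complement gives

$$\eta^{-1}\tau\log(1+wR_1+\bar wR_2+\varrho R_2R_1)=W_\eta(a,b),$$

$$a=\begin{pmatrix}z&j\\-j&\bar z\end{pmatrix},\qquad b=\begin{pmatrix}z&-j\\j&\bar z\end{pmatrix}.$$

Let $h_n(\zeta_1,\zeta_2)$ be the limit of $\eta^{-1}\tau\big[(wR_1+\bar wR_2+\varrho R_2R_1)^n\big]$, expressed through the functions $L$. For small $w,j$ it is bounded by $2^{-n}$ on the bidisk. Theorem 1 gives

$$\sum_{n\ge1}\frac{(-1)^{n-1}}n\,h_n(\zeta_1,\zeta_2)=S(U)-2\Sigma \tag{16}$$

for imaginary $\zeta_i$. By holomorphy, (16) holds on the whole bidisk.

*Step 3: approximation by imaginary chemical potentials.* Take Taylor polynomials at $0$, evaluated at $\mu$, and replace the derivatives by difference quotients along the imaginary axis. This yields functionals $\ell_l$ with three properties:

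- each is a finite combination of evaluations at imaginary points;
- $\ell_l(1)=1$;
- $\ell_l$ converges to evaluation at $\mu$, in the norm dual to the bounded holomorphic functions on the disk.

The operators $R^{[l]}=\ell_l(R)$ are bounded, and $\|R^{[l]}-R(\mu)\|_2\le\delta_l\sqrt\eta$ with $\delta_l\to0$.

With $V=w+\varrho R^\dagger$ we have $1+H(R)=(VV^\dagger+j^2)/\varrho\ge j^2/\varrho$, and

$$d\,\tau\log(1+H)=2\operatorname{Re}\tau\big[\varrho(VV^\dagger+j^2)^{-1}V\,dR\big].$$

The coefficient of $dR$ equals $w$ at $R=0$. Up to a constant factor it is an entry of the inverse of $\begin{pmatrix}j&V\\-V^\dagger&j\end{pmatrix}$, so it differs from $w$ by at most $C\|R\|_2$ in the norm $\|\cdot\|_2$. The resulting estimate extends by continuity from bounded operators to those with finite $\|\cdot\|_2$. Since $\tau R^{[l]}=\tau R(\mu)$, it gives

$$\eta^{-1}\big|\tau\log(1+H(R(\mu)))-\tau\log(1+H(R^{[l]}))\big|\le C\delta_l. \tag{17}$$

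By Step 2, $\eta^{-1}\tau H(R^{[l]})^n$ has a limit $h_{l,n}$. The norms of the $\ell_l$ are bounded, so $|h_{l,n}|\le2^{-n}$ for small $w,j$, uniformly in $l$. Also $h_{l,n}\to h_n(\mu,-\mu)$ as $l\to\infty$.

For $1+u\ge j^2/\varrho$, the Taylor remainder of $\log(1+u)$ at even order $n$ is at most $\varrho u^n/j^2$. We may therefore pass to the limit term by term. Equations (15)–(17) now give $\Phi_\eta\to S(U)/2$ for $(z,j)$ near $(1,0)$ with $j>0$. Here $p_d=i\mu\operatorname{diag}(1,-1)$.

*Step 4: the saddle point.* For

$$U=\begin{pmatrix}\cos\alpha&-\sin\alpha\\\sin\alpha&\cos\alpha\end{pmatrix},$$

equation (4) reduces to

$$\Sigma(j\cos\alpha-\operatorname{Re}z\,\sin\alpha)+\mu^2F^2\sin2\alpha=0,$$

and $S(U)/2$ is the expression maximized in (a).

For $j>0$ and $0\le\alpha\le\pi$ this expression is strictly concave in $\cos\alpha$, with a nondegenerate interior maximum. Thus $\Phi$ is real analytic for $j>0$. Near $(z,j)=(1,0)$, and for $2\mu^2F^2<\Sigma$, the maximizer is small and gives the solution of Step 2. This proves (a) on a nonempty open set.

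To extend it, put $B=D(\sqrt\eta\mu)+\eta z$. Up to a constant,

$$\Phi_\eta=\frac1{2\eta}\tau\log\mathcal D,\qquad\mathcal D=\begin{pmatrix}\eta j&B\\-B^\dagger&\eta j\end{pmatrix}.$$

This is holomorphic in $(\operatorname{Re}z,\operatorname{Im}z,j)$ on a complex neighborhood of $\mathbb R^2\times(0,\infty)$ that does not depend on $\eta$. Its second derivatives are bounded by $C\eta\|\mathcal D^{-1}\|_2^2$. This quantity is bounded at $z=j=1$ by Step 1, and hence locally everywhere by the resolvent identity. Together with convergence on an open real set, this makes $\Phi_\eta$ locally bounded. Vitali's theorem proves (a).

*Proof of (b).* At $j=0$ the maximum is attained at $\cos\alpha=\Sigma\operatorname{Re}z/2\mu^2F^2$ whenever this number lies in $[-1,1]$. Hence

$$\Phi(z,0)=\begin{cases}\mu^2F^2+\dfrac{\Sigma^2(\operatorname{Re}z)^2}{4\mu^2F^2}&\text{inside the strip,}\\[2mm]\Sigma|\operatorname{Re}z|&\text{outside.}\end{cases}$$

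This function is continuously differentiable, and its Laplacian gives (b).

*Proof of (c).* Let $\operatorname{Re}z\neq0$. The function $\tau\log|D(\zeta)+\eta z|$ is subharmonic in $\zeta$ and independent of $\operatorname{Im}\zeta$. It is therefore convex in $\operatorname{Re}\zeta$, and by (14) it is smallest at $\zeta=0$. Thus, for every $j>0$,

$$\Sigma+\eta^{-1}\tau\big(\log|D+\eta z|-\log|D+\eta|\big)\le\Phi_\eta(z,0)\le\Phi_\eta(z,j).$$

The left side tends to $\Sigma|\operatorname{Re}z|$, by Theorem 1 with $k=1$ and the symmetry $z\to-z$. Outside the strip the right side has the same limit when $\eta\to0$ and then $j\to0$. So $\Phi_\eta(\cdot,0)$ converges there locally uniformly to a harmonic function, which proves (c). ∎

Inside the strip the limiting resolvent is $2\partial_z\Phi=\Sigma^2\operatorname{Re}z/2\mu^2F^2$, as predicted in [4]. In particular, in this order of limits the quenched condensate vanishes as $z\to0$ for every $\mu\ne0$.

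We have not proved that the two limits in (b) commute. A sufficient extra condition is that the number per site of singular values of $D(\sqrt\eta\mu)+\eta z$ below $s$ be at most $Cs$, uniformly in $s$ and $\eta$ and locally uniformly in $z$. Then $0\le\Phi_\eta(z,j)-\Phi_\eta(z,0)\le Cj$, and $\rho_{\eta,0}$ itself converges to the uniform density.

## 8. Conclusions

Under the ensemble condition (E), the assumptions (A1)–(A3) on one and two quark propagators determine the low-energy limit of all single quark loops with scalar and pseudoscalar insertions. The limit is the tree approximation of the chiral Lagrangian. The Goldstone manifold arises from the fluctuation of a single link, and the coefficient of the kinetic term is read off from the pion propagator. The number of colors, the gauge group and the coupling enter only through $\Sigma$ and $F$.

The same assumptions, made at $\mu=0$, give the uniform strip at nonzero chemical potential when the pion source is removed last. They also confine the limiting unregularized density to that strip.

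Three questions remain open: a proof of (A1)–(A3) in a gauge theory with finitely many colors, the removal of the source before the low-energy limit, and the effects of pion loops. The latter include the slope of the spectral density and the correlations of individual eigenvalues.

## References

1. S. Weinberg, Physica A 96 (1979) 327.
2. J.C. Osborn, D. Toublan and J.J.M. Verbaarschot, Nucl. Phys. B 540 (1999) 317.
3. M.A. Stephanov, Phys. Rev. Lett. 76 (1996) 4472.
4. D. Toublan and J.J.M. Verbaarschot, *Effective low energy theories and QCD Dirac spectra*, hep-th/0001110.
5. J.B. Kogut, M.A. Stephanov, D. Toublan, J.J.M. Verbaarschot and A. Zhitnitsky, Nucl. Phys. B 582 (2000) 477.
6. H. Leutwyler, *On the foundations of chiral perturbation theory*, Ann. Phys. 235 (1994) 165.
7. C. Bernard and M. Golterman, *On the foundations of partially quenched chiral perturbation theory*, arXiv:1304.1948.
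8. A. Altland and B.D. Simons, Nucl. Phys. B 562 (1999) 445.
9. H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718.
10. S. Dubova, F. Yang, H.-T. Yau and J. Yin, *Delocalization of non-mean-field random matrices in dimensions $d\ge3$*, arXiv:2507.20274.
11. *Quantum diffusion at fixed weak disorder in the three-dimensional Anderson model*, arXiv:2612.44282.
12. M. Aizenman and J. Wehr, Commun. Math. Phys. 130 (1990) 489.
13. L.A. Pastur, Theor. Math. Phys. 10 (1972) 67; P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. 24 (2019).
14. J. Goldstone and F. Wilczek, Phys. Rev. Lett. 47 (1981) 986.
15. A. Kitaev, Ann. Phys. 321 (2006) 2, Appendix C.
16. L.G. Brown, *Lidskii's theorem in the type II case*, in *Geometric Methods in Operator Algebras* (Longman, 1986), p. 1.
17. U. Haagerup and H. Schultz, Math. Scand. 100 (2007) 209.
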